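# POINTING PAST THE HULL: FISHER CONSISTENCY WITHOUT SUPPORT COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The POINT head for tabular in-context learning predicts through a softmax distribution over labeled support rows. Its objective, POINT-CE, is known to recover the conditional mean when every possible query target lies in the convex hull of the support labels. This coverage assumption fails for every finite support once the noise is unbounded. In this work, we remove it. We introduce **S**igned **P**OINT **C**ross-**E**ntropy (**SPCE**), a loss that is convex in the logits and extends POINT-CE to uncovered targets. With the original head and readout, SPCE recovers any prescribed finite list of conditional moments whenever some distribution on the support has those moments. Its excess-risk bound keeps the original constant and has no hull bias. A correction to the loss and readout, using no additional outputs, extends exact recovery to every integrable law as soon as the labels affinely span the target space. We also prove an oracle inequality for the predictive distribution in any dimension. Finally, we show that changing the objective is necessary. For Gaussian regression with $m$ outputs, the best probability-valued teacher needs $e^{m/2+o(m)}$ support rows to remove its worst-case bias. SPCE needs $O(m)$ rows, or $m+1$ with the corrected readout.

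## 1 INTRODUCTION

Tabular foundation models predict from labeled examples supplied in context (Hollmann et al., 2025; Qu et al., 2025). Anonymous (2027) proposed POINT, a head that serves classification and regression by assigning probabilities $p_i$ to the support rows and averaging their labels $y_i$. It is trained by cross-entropy against a *teacher*, a distribution over rows whose barycenter is the query target. If $\varepsilon$ is the excess risk and $D$ is the diameter of the label hull $\mathcal H$, their main theorem and its extension to uncovered targets give

$$\Big\|\sum_i p_iy_i-\mathbb E[Y\mid\mathcal C]\Big\|\le D\sqrt{\varepsilon/2}+\big\|\mathbb E[\Pi_{\mathcal H}(Y)-Y\mid\mathcal C]\big\|. \tag{1}$$

Here $\mathcal C$ is the context and $\Pi_{\mathcal H}$ is projection onto $\mathcal H$. The last term vanishes under *support coverage*, meaning that $Y\in\mathcal H$ almost surely.

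Coverage is much more than the head needs. The head can output the correct answer whenever the *mean* lies in the hull. With many outputs the two conditions are far apart: a noisy target almost never lies in the hull of a moderate sample, while its mean often does. This raises a natural question: *can a support-level cross-entropy be consistent whenever the head is able to represent the answer?*

An obvious attempt is to give the teacher negative weights, so that its barycenter can leave the hull. However, the expected teacher may then have a negative entry, and the population risk diverges to $-\infty$. **SPCE** prevents this by penalizing only the part of the logit vector that is not affine in the labels, and only on targets whose teacher has a negative weight. The penalty keeps the risk bounded below and leaves free the directions that determine the mean. We make three contributions:

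- **Consistency without coverage.** We remove the last term of Equation 1 under the weakest condition possible for the POINT readout, and for arbitrary moments (Theorem 4.1). A corrected readout also handles means outside the hull (Theorem 4.2).
- **Near-optimal predictive distributions.** With a suitable teacher, the population optimum has nearly the best energy score among all support distributions with the correct moments (Theorem 4.4). This holds for scalar and vector targets.
- **Limits of plain cross-entropy.** We characterize the teachers that are consistent without a penalty (Theorem 4.5). We also find the exact limiting minimax bias of probability teachers in Gaussian regression (Theorem 4.6).

## 2 RELATED WORK

**Regression through cross-entropy.** The closest result is Theorem 4.1 of Anonymous (2027), which our Theorem 4.1 contains as the covered case. Their Theorem 4.2 and Appendix A.5 add distributional bounds for scalar targets. Histogram losses admit similar Pinsker-type bounds on a fixed bounded grid (Imani et al., 2026). Ayoub et al. (2025) reparameterize the categorical loss so that it recovers the mean of a target in $[0,1]$. Dual quantization preserves the mean inside the hull of a grid and gives up that property outside it (Pagès & Wilbertz, 2012). Our guarantees need no bound on the target.

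**Signed labels and penalized logits.** Signed labels arise in corrections for label noise (Natarajan et al., 2013). Yoshida et al. (2021) make such losses bounded below by penalizing the logits and adjusting the link, as in Fenchel–Young losses (Blondel et al., 2020). Theorem 4.2 uses this device. In their setting the *expected* signed label is a probability vector. In ours it need not be, and Theorem 4.1 still keeps the softmax link. The idea that a penalized likelihood preserves the moments in the null space of its penalty comes from density smoothing (Silverman, 1982; Eilers & Marx, 1996). Our dual problem is a form of regularized maximum entropy (Dudík et al., 2007).

**Projections and random hulls.** Rowland et al. (2018) identify two-hot encoding with an orthogonal projection in Cramér distance. Wiltzer et al. (2024) use signed kernel projections for vector-valued returns. Our energy teacher adds moment constraints to that projection, as in universal kriging (Cressie, 1993), while our prediction remains a probability distribution. Hayakawa et al. (2023) bound the probability that a random hull misses a given point. Gandikota et al. (2021) show that unbiased, bounded-norm quantization of all unit vectors needs exponentially many points. Theorem 4.6 concerns the weaker requirement of small bias after averaging over noise, and it determines the limiting value of that bias.

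## 3 A SIGNED SUPPORT-DISTRIBUTION LOSS

### 3.1 ONE HEAD, ANY FINITE LIST OF MOMENTS

Fix a context $\mathcal C$ with support labels $y_1,\dots,y_S\in\mathbb R^d$, where classes are one-hot vectors. The query target $Y$ has conditional law $F^*$. The head outputs logits $\ell\in\mathbb R^S$, probabilities $p=\mathrm{softmax}(\ell)$ in the simplex $\Delta$, and the forecast $F_p=\sum_ip_i\delta_{y_i}$.

Let $\phi:\mathbb R^d\to\mathbb R^m$ be measurable, with $\phi(Y)$ integrable. The choice $\phi(y)=y$ gives means and class probabilities. For scalar targets, $\phi(y)=(y,\dots,y^k)$ gives the first $k$ moments. Write

$$a_i=\phi(y_i),\qquad \mathcal H=\mathrm{conv}\{a_i\},\qquad D=\max_{i,j}\|a_i-a_j\|,\qquad \mu=\mathbb E[\phi(Y)\mid\mathcal C].$$

The set $\Delta_\mu=\{u\in\Delta:\sum_iu_ia_i=\mu\}$ consists of the forecasts with correct moments. It is nonempty exactly when $\mu\in\mathcal H$.

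For a fixed context, we assume that $\mu$ lies in the affine hull of the $a_i$. This is automatic when they affinely span $\mathbb R^m$. We replace $\phi$ by its orthogonal projection onto that affine hull, which changes neither the $a_i$ nor $\mu$. Finally, $A\in\mathbb R^{S\times m}$ has rows $(a_i-\bar a)^\top$, where $\bar a=S^{-1}\sum_ia_i$, and $A^+$ is its pseudoinverse.

### 3.2 MOMENT-PRESERVING SIGNED TARGETS

A *signed teacher* is a measurable map $t:\mathbb R^d\to\mathbb R^S$ such that, for some constant $c$,

$$\sum_it_i(y)=1,\qquad \sum_it_i(y)a_i=\phi(y),\qquad \|t(y)\|\le c\,(1+\|\phi(y)\|). \tag{2}$$

**The extended teacher** starts from any probability teacher $q(y)\in\Delta$ and corrects its barycenter:

$$t(y)=q(y)+(A^+)^\top\Big(\phi(y)-\sum_iq_i(y)a_i\Big). \tag{3}$$

The bracket lies in the row space of $A$, and the columns of $A$ sum to zero, so Equation 2 holds. For $\phi(y)=y$ and the POINT teacher $q$, we have $t(y)=q(y)$ on all of $\mathcal H$.

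**The energy teacher** is designed for distributional accuracy. On finite signed measures with zero mass and finite first moment,

$$\langle\nu,\nu'\rangle_E=-\tfrac12\iint\|y-y'\|\,d\nu(y)\,d\nu'(y')$$

is an inner product (Székely & Rizzo, 2013). We set

$$t(y)=\arg\min\Big\{\|F_t-\delta_y\|_E:\ \sum_it_i=1,\ \sum_it_ia_i=\phi(y)\Big\}, \tag{4}$$

where rows with identical labels receive equal weights. For $\phi(y)=y$, this is the uniform teacher on a class present in the support, and the two-hot teacher on a scalar target inside the support range.

### 3.3 A PENALTY THAT IGNORES AFFINE LOGITS

Let $\mathcal N=\{v\in\mathbb R^S:\sum_iv_i=0,\ \sum_iv_ia_i=0\}$. Fix an inner-product norm $\|\cdot\|_G$ on zero-sum vectors and a weight $\eta>0$. We define

$$\mathcal L_{\rm SPCE}(\ell,y)=-\sum_it_i(y)\log p_i+\eta\,\mathbf 1[t(y)\notin\Delta]\,\Omega(\ell),\qquad \Omega(\ell)=\max_{v\in\mathcal N}\Big\{v^\top\ell-\tfrac12\|v\|_G^2\Big\}. \tag{5}$$

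For the Euclidean norm,

$$\Omega(\ell)=\tfrac12\min_{c,\theta}\sum_i(\ell_i-c-\theta^\top a_i)^2,$$

which is half the residual sum of squares from regressing the logits on the $a_i$. After one factorization of $A$ per episode, this penalty and the correction in Equation 3 cost $O(Sm)$ per query.

The loss is smooth and convex in $\ell$. With the extended POINT teacher, it equals POINT-CE on every covered target.

**Why not add a squared-error auxiliary?** Its population gradient vanishes whenever the predicted mean is correct. A minimizer of the combined risk with the correct mean would therefore also minimize the POINT-CE risk. No finite auxiliary weight removes a nonzero bias.

## 4 WHY SUPPORT COVERAGE IS NOT NEEDED

Risks are conditional on $\mathcal C$, logarithms are natural, and $H$ denotes Shannon entropy. Write

$$\mathcal R(\ell)=\mathbb E[\mathcal L_{\rm SPCE}(\ell,Y)\mid\mathcal C],\qquad \varepsilon(\ell)=\mathcal R(\ell)-\inf\mathcal R,$$

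$$\pi=\mathbb E[t(Y)\mid\mathcal C],\qquad w=\eta\Pr(t(Y)\notin\Delta\mid\mathcal C).$$

The vector $\pi$ may have negative entries. All proofs appear in Appendix A.

### 4.1 EXACT POPULATION TARGETS

**Theorem 4.1 (Fisher consistency and excess risk without coverage).** *For every signed teacher, $\mathcal R$ is bounded below if and only if $\mu\in\mathcal H$. In that case, put $p^*=\pi$ if $w=0$, and otherwise*

$$p^*=\arg\max_{u\in\Delta_\mu}\Big\{H(u)-\frac{\|u-\pi\|_G^2}{2w}\Big\}. \tag{6}$$

*Then $p^*\in\Delta_\mu$, and for every $\ell$,*

$$\varepsilon(\ell)=\mathrm{KL}(p^*\|p)+\frac1{2w}\big\|\pi-p^*-w\nabla\Omega(\ell)\big\|_G^2, \tag{7}$$

*where the last term is omitted if $w=0$. Consequently $p\to p^*$ along every minimizing sequence, and*

$$\Big\|\sum_ip_ia_i-\mathbb E[\phi(Y)\mid\mathcal C]\Big\|^2\le\frac{D^2}{2}\,\varepsilon(\ell). \tag{8}$$

*The factor $1/2$ cannot be reduced. For classification with $\phi(y)=y$, the true and predicted class probabilities satisfy $\mathrm{KL}(P^*\|P_p)\le\varepsilon(\ell)$.*

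Under coverage, the extended POINT teacher gives $w=0$, and we recover Theorem 4.1 of Anonymous (2027). Without coverage, Equation 8 is Equation 1 with its bias term deleted. It holds even when $Y\notin\mathcal H$ almost surely. No loss can weaken the condition $\mu\in\mathcal H$ for this readout, because the readout always lies in $\mathcal H$.

The theorem also adds something under coverage. For scalar targets, the POINT-CE optimum overstates the variance by $\mathbb E[\sum_iq_i(Y)(y_i-Y)^2\mid\mathcal C]$. With $\phi(y)=(y,y^2)$, SPCE recovers both the mean and the variance whenever the support can represent them.

To reach means outside the hull, let $\theta(\ell)=A^+\ell$ be the least-squares slope of the logits. For $\gamma>0$ and $B\ge0$, put $\psi(\theta)=\frac\gamma2(\|\theta\|-B)_+^2$ and

$$\mathcal L_\gamma(\ell,y)=\mathcal L_{\rm SPCE}(\ell,y)+\psi(\theta(\ell)),\qquad \widehat\mu(\ell)=\sum_ip_ia_i+\nabla\psi(\theta(\ell)). \tag{9}$$

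Both corrections vanish when $\|\theta(\ell)\|\le B$, and the head still has only its $S$ logits.

**Theorem 4.2 (Consistency for every integrable law).** *Suppose the $a_i$ affinely span $\mathbb R^m$, or more generally that $\mu$ lies in their affine hull. Then the risk of $\mathcal L_\gamma$ is bounded below, and its excess risk $\varepsilon_\gamma$ satisfies*

$$\big\|\widehat\mu(\ell)-\mathbb E[\phi(Y)\mid\mathcal C]\big\|^2\le\Big(\frac{D^2}{2}+2\gamma\Big)\varepsilon_\gamma(\ell). \tag{10}$$

If $\mathcal R$ has a minimizer with $\|\theta(\ell)\|\le B$, the two risks have the same infimum. Then $\varepsilon\le\varepsilon_\gamma$, so our bounds in terms of $\varepsilon$ also hold for $\mathcal L_\gamma$.

For random supports, the condition $\mu\in\mathcal H$ is mild. The following is a consequence of a bound of Hayakawa et al. (2023).

**Proposition 4.3 (Random supports).** *Fix a task and a query, and draw $S\ge m$ support rows independently from the task. Let $\alpha=\inf_{\|u\|=1}\Pr(u^\top(\phi(Y_1)-\mu)\le0)$. If $\alpha>0$, then*

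$$\Pr(\mu\notin\mathcal H)\le(2e/\alpha)^m e^{-\alpha S/2}. \tag{11}$$

*Moreover, $\alpha>0$ whenever $F^*$ is absolutely continuous with respect to the law of $Y_1$.*

### 4.2 NEAR-OPTIMAL DISTRIBUTIONAL PREDICTION

The excess energy score of a forecast is $\mathcal E(p)=\|F_p-F^*\|_E^2$ (Gneiting & Raftery, 2007). For scalar targets it equals $\int(F_p(z)-F^*(z))^2dz$, which is twice the excess integrated pinball risk.

Let $\bar v$ denote $v$ averaged within each group of identical labels. In this subsection we use the energy teacher and the norm $\|v\|_G^2=\|F_v\|_E^2+\|v-\bar v\|^2$.

**Theorem 4.4 (Oracle inequality for the predictive law).** *Suppose $Y$ is integrable and $\mu\in\mathcal H$. Set $D_y=\max_{i,j}\|y_i-y_j\|$ and $\mathcal E_{\min}=\min_{u\in\Delta_\mu}\mathcal E(u)$. In every dimension,*

$$\sqrt{\mathcal E(p)}\le\sqrt{\mathcal E_{\min}+2w\log S}+\sqrt{D_y\,\varepsilon(\ell)/2}. \tag{12}$$

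*For scalar targets with $\phi(y)=y$, every probability teacher $q$ satisfies*

$$\mathcal E_{\min}\le\epsilon_S:=\mathbb E\Big[\sum_iq_i(Y)|y_i-Y|\ \Big|\ \mathcal C\Big]. \tag{13}$$

For comparison, Equations 34 and 37 of Anonymous (2027) give the scalar POINT-CE bound $\sqrt{\mathcal E(p)}\le\sqrt{\epsilon_S}+\sqrt{D_y\varepsilon/2}$. Equation 12 replaces $\epsilon_S$ by the smallest error that any moment-correct forecast can attain, plus a term of at most $2\eta\log S$. That term can be made arbitrarily small without affecting the exactness of the moments.

### 4.3 WHY PLAIN CROSS-ENTROPY IS NOT ENOUGH

SPCE makes two changes: it adds a penalty, and it allows negative teacher weights. We first show that negative weights alone do not suffice. Throughout this subsection, $\phi(y)=y$.

Call a map $t:\mathbb R^m\to\mathbb R^S$ with $\sum_it_i=1$ *mean-consistent* if the following holds for every finitely supported law with mean in $\mathcal H$. The risk $\mathbb E[-\sum_it_i(Y)\log p_i]$ is bounded below, and $\sum_ip_iy_i\to\mathbb EY$ along every minimizing sequence.

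**Theorem 4.5 (Rigidity of unpenalized teachers).** *Suppose the labels are distinct and affinely span $\mathbb R^m$, with $m\ge1$. Then $t$ is mean-consistent if and only if $\mathcal H$ is a simplex and $t(y)$ consists of the barycentric coordinates of $y$ on its vertices, with zeros on all other rows.*

Thus an unpenalized teacher is either inconsistent or retains nothing about $F^*$ beyond its mean. For scalar targets, the only consistent one uses just the smallest and largest labels.

We next measure the cost of nonnegative weights. Draw $X,X_1,\dots,X_S$ uniformly from $[0,1]$ and $Z,Z_1,\dots,Z_S$ from $N(0,I_m)$, all independently. Set $Y=f(X)+Z$ and $Y_i=f(X_i)+Z_i$, where $f$ is measurable and $\sup_x\|f(x)\|\le r$. A probability teacher $q(y;\mathcal C)\in\Delta$ may use the entire context, but does not know $f$. Its cross-entropy optimum is $\mathbb E_f[q(Y;\mathcal C)\mid\mathcal C]$, so the smallest worst-case squared bias is

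$$b(m,S)=\inf_q\sup_f\ \mathbb E_f\Big\|\mathbb E_f\Big[\sum_iq_i(Y;\mathcal C)Y_i\ \Big|\ \mathcal C\Big]-f(X)\Big\|^2 .$$

**Theorem 4.6 (Minimax bias of probability teachers).** *For all $m,S\ge1$ and $r>0$,*

$$b(m,S)\ge r^2\left(1-\Big(1+\frac r{\sqrt m}\Big)\sqrt{\frac{2\log S}{m}}\right)_+^2. \tag{14}$$

*If $r$ is fixed, $m\to\infty$ and $(\log S)/m\to\varrho\in(0,\infty)$, then*

$$b(m,S)\longrightarrow r^2\big(1-\sqrt{2\varrho}\big)_+^2. \tag{15}$$

With $e^{o(m)}$ rows, every probability teacher is asymptotically no better in the worst case than predicting zero. The limiting bias first vanishes at $S=e^{m/2+o(m)}$. For teachers that use only labels, as the default POINT teachers do, the lower bound already holds on linear tasks with one feature (Proposition A.2).

In the same model, Proposition 4.3 applies with $\alpha\ge\alpha_r:=\Phi(-2r)$, where $\Phi$ is the standard normal distribution function. Hence SPCE with the original readout has exactly zero bias, with probability at least $1-\delta$, once

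$$S\ge\frac2{\alpha_r}\Big(m\log\frac{2e}{\alpha_r}+\log\frac1\delta\Big).$$

With Equation 9, the bias is zero almost surely for every $S\ge m+1$.

## 5 WORKED EXAMPLES

**An uncovered target.** Take labels $(0,1,2)$, and let $Y=1$ with probability $3/4$ and $Y=3$ otherwise. The mean is $3/2$. The energy teacher gives $t(1)=(0,1,0)$ and $t(3)=(-\frac12,0,\frac32)$, so $\pi=(-\frac18,\frac34,\frac38)$. Table 1 compares the objectives.

Table 1: Population optima when the true mean is $3/2$.

| Objective | Optimal probabilities | Predicted mean |
|---|---|---|
| POINT-CE, clipped two-hot teacher | $(0,\frac34,\frac14)$ | $5/4$ |
| Signed teacher, no penalty | none (risk unbounded below) | – |
| SPCE, any $\eta>0$ | $(s,\frac12-2s,\frac12+s)$, with $s\to0$ as $\eta\to0$ | $\mathbf{3/2}$ |

**A covered target.** Let $Y$ be uniform on $[0,1]$, with labels $0,h,2h,\dots,1$. Every probability teacher has $\epsilon_S\ge h/4$, the mean distance to the nearest label. In contrast, $\mathcal E_{\min}=h^2/12$ and $w=0$. The approximation term in Equation 12 is therefore quadratic in the spacing, while $\epsilon_S$ is at best linear.

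## 6 CONCLUSION

The need for support coverage comes from the POINT-CE objective, and the head can do without it. A signed teacher and a penalty on non-affine logits give exact moment recovery whenever the head can represent those moments, with the same excess-risk constant. The energy teacher also gives a nearly optimal predictive distribution. Plain cross-entropy cannot provide these guarantees together, and with nonnegative teachers its worst-case bias persists until the support is exponentially large in the number of outputs.

## A PROOFS

When the context is fixed, we omit it from expectations. Write $\mathrm{lse}(\ell)=\log\sum_ie^{\ell_i}$. Equation 2 gives $\sum_i\pi_i=1$, $\sum_i\pi_ia_i=\mu$, and

$$\mathcal R(\ell)=\mathrm{lse}(\ell)-\pi^\top\ell+w\,\Omega(\ell). \tag{16}$$

Since $\mathcal N$ is the Euclidean orthogonal complement of $\mathbf 1$ and the columns of $A$, we have $\Omega(\ell+A\xi+c\mathbf 1)=\Omega(\ell)$. Hence $\mathcal R$ is invariant under constant shifts, and

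$$\mathcal R(\ell+A\xi)-\mathcal R(\ell)=\log\sum_ip_i\,e^{\xi^\top(a_i-\mu)}. \tag{17}$$

### A.1 FISHER CONSISTENCY WITHOUT COVERAGE

*Proof of Theorem 4.1.* Suppose $\mu\notin\mathcal H$. Choose $\xi$ with $\xi^\top(a_i-\mu)<0$ for all $i$. Scaling $\xi$ in Eq. (17) sends the risk to $-\infty$. From now on, suppose $\mu\in\mathcal H$.

**Step 1: the case $w=0$.** Here $t(Y)\in\Delta$ almost surely, so $\pi\in\Delta_\mu$. Equation (16) becomes $\mathcal R(\ell)=H(\pi)+\mathrm{KL}(\pi\|p)$. Softmax vectors are dense in $\Delta$, so the infimum is $H(\pi)$. This proves Eq. (7).

**Step 2: decompose the risk when $w>0$.** Let $v_\ell\in\mathcal N$ be the vector with $\langle v_\ell,v\rangle_G=v^\top\ell$ for all $v\in\mathcal N$. It is the unique maximizer in Eq. (5), so $\Omega(\ell)=\frac12\|v_\ell\|_G^2$ and $\nabla\Omega(\ell)=v_\ell$. For every $v\in\mathcal N$, expanding the square gives

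$$w\,\Omega(\ell)=v^\top\ell-\frac{\|v\|_G^2}{2w}+\frac{\|v-wv_\ell\|_G^2}{2w}.$$

For $u\in\Delta_\mu$, we may take $v=\pi-u$, because $\pi$ and $u$ have the same mass and moments. Let $J(u)$ be the objective in Eq. (6). Using $\mathrm{lse}(\ell)-u^\top\ell=H(u)+\mathrm{KL}(u\|p)$, we obtain

$$\mathcal R(\ell)=J(u)+\mathrm{KL}(u\|p)+\frac{\|\pi-u-wv_\ell\|_G^2}{2w}. \tag{18}$$

The function $J$ is continuous and strictly concave on the nonempty compact convex set $\Delta_\mu$. Thus $p^*$ exists and is unique.

**Step 3: identify the infimum.** For finite convex functions $g_1,g_2$ on $\mathbb R^S$, Fenchel duality states that

$$\inf_\ell\{g_1(\ell)+g_2(\ell)\}=\sup_u\{-g_1^*(u)-g_2^*(-u)\}$$

(Rockafellar, 1970, Theorem 31.1). Take $g_1=\mathrm{lse}$ and $g_2(\ell)=w\Omega(\ell)-\pi^\top\ell$. Then $g_1^*=-H$ on $\Delta$, and $g_1^*=+\infty$ elsewhere. Also $g_2^*(-u)=\|\pi-u\|_G^2/(2w)$ when $\pi-u\in\mathcal N$, and it is $+\infty$ otherwise. Both are finite exactly on $\Delta_\mu$, so $\inf\mathcal R=J(p^*)$. Setting $u=p^*$ in Eq. (18) proves Eq. (7).

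**Step 4: pass to predictions.** This step follows Anonymous (2027). Write $p-p^*=\tau(u^+-u^-)$, where $u^\pm\in\Delta$ and $\tau$ is the total variation distance. Pinsker's inequality and Eq. (7) give

$$\tau^2\le\tfrac12\mathrm{KL}(p^*\|p)\le\tfrac12\varepsilon(\ell). \tag{19}$$

The barycenters of $u^+$ and $u^-$ are at most $D$ apart, and $p^*$ has barycenter $\mu$. This proves Eq. (8). For one-hot labels, $p^*\in\Delta_\mu$ says that the class masses of $p^*$ are $P^*$. The log-sum inequality then gives $\mathrm{KL}(P^*\|P_p)\le\mathrm{KL}(p^*\|p)$.

For sharpness, take labels $\{0,D\}$, let $Y$ be uniform on them, and put $p=(\frac12-s,\frac12+s)$. The squared error is $D^2s^2$, while $\varepsilon=2s^2+O(s^4)$. ∎

### A.2 MEANS OUTSIDE THE HULL

*Proof of Theorem 4.2.* Let $\mathcal R_\gamma(\ell)=\mathcal R(\ell)+\psi(\theta(\ell))$, and let $V$ be the row space of $A$. Since $A^+\mathbf 1=0$, this risk is also invariant under constant shifts.

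If $w=0$, then $\mathcal R_\gamma\ge0$. Suppose $w>0$, and normalize $\sum_i\ell_i=0$. Write $\ell=A\theta+n$, with $\theta=\theta(\ell)$ and $n\in\mathcal N$. The quadratic form $\Omega$ is positive definite on $\mathcal N$, so $\Omega(\ell)=\Omega(n)\ge c\|n\|^2$ for some $c>0$. Also $\mathrm{lse}(\ell)\ge0$, and $(x-B)_+^2\ge x^2/2-B^2$ for $x\ge0$. Therefore

$$\mathcal R_\gamma(\ell)\ge-\|\pi\|\big(\|A\|\|\theta\|+\|n\|\big)+wc\|n\|^2+\frac\gamma4\|\theta\|^2-\frac{\gamma B^2}2,$$

which is bounded below.

For $\xi\in V$, we have $\theta(\ell+A\xi)=\theta(\ell)+\xi$. The values $\xi^\top a_i$ lie in an interval of length $D\|\xi\|$. Hoeffding's lemma therefore bounds Eq. (17) by $\xi^\top(\sum_ip_ia_i-\mu)+D^2\|\xi\|^2/8$. The function $\psi$ is $\gamma/2$ times the squared distance to a ball, so its gradient is $\gamma$-Lipschitz. With $\kappa=D^2/4+\gamma$, it follows that

$$-\varepsilon_\gamma(\ell)\le\mathcal R_\gamma(\ell+A\xi)-\mathcal R_\gamma(\ell)\le\xi^\top(\widehat\mu(\ell)-\mu)+\frac\kappa2\|\xi\|^2.$$

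The vector $\widehat\mu(\ell)-\mu$ lies in $V$, because $\mu$ is in the affine hull and $\nabla\psi(\theta)$ is a multiple of $\theta\in V$. Choosing $\xi=-(\widehat\mu(\ell)-\mu)/\kappa$ gives $\|\widehat\mu(\ell)-\mu\|^2\le2\kappa\,\varepsilon_\gamma(\ell)$. ∎

### A.3 RANDOM SUPPORTS

We use the following bound. It is Lemma 12 of Hayakawa et al. (2023, arXiv numbering), with their recursion (7) multiplied out.

**Lemma A.1 (Hayakawa, Lyons and Oberhauser).** *Let $\zeta_1,\dots,\zeta_S$ be i.i.d. in $\mathbb R^m$, with $S\ge m$. For $z\in\mathbb R^m$, put $\alpha(z)=\inf_{\|u\|=1}\Pr(u^\top(\zeta_1-z)\le0)$. Then*

$$\Pr(z\notin\mathrm{conv}\{\zeta_i\})\le\binom Sm(1-\alpha(z))^{S-m}.$$

*Proof of Proposition 4.3.* Lemma A.1 gives the bound $(eS/m)^me^{-\alpha(S-m)}$. Applying $\log x\le x-1$ at $x=\alpha S/(2m)$ gives $\log(eS/m)\le\alpha S/(2m)+\log(2/\alpha)$. Since $\alpha\le1$, Eq. (11) follows.

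For positivity, let $Y\sim F^*$, and let $V'$ be the linear span of the support of $\phi(Y)-\mu$. For a unit vector $u\in V'$, the variable $u^\top(\phi(Y)-\mu)$ is centered and is not almost surely zero. It is therefore negative with positive probability. By Fatou's lemma, this probability is lower semicontinuous in $u$. By compactness, it is at least some $\beta\in(0,1]$ for all unit $u\in V'$.

For a general $u$, only its projection onto $V'$ matters, and the variable vanishes if that projection is zero. Thus every set $\{y:u^\top(\phi(y)-\mu)\le0\}$ has $F^*$-probability at least $\beta$. By absolute continuity, there is $\beta'>0$ such that every set of $F^*$-probability at least $\beta$ has probability at least $\beta'$ under the law of $Y_1$. Hence $\alpha\ge\beta'$. ∎

### A.4 THE DISTRIBUTIONAL ORACLE INEQUALITY

*Proof of Theorem 4.4.*

**Step 1: check the teacher.** The squared objective in Eq. (4) is

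$$\sum_it_i\|y_i-y\|-\tfrac12\sum_{i,j}t_it_j\|y_i-y_j\|.$$

It is a strictly convex quadratic on the feasible vectors with equal weights on identical labels. Its minimizer is therefore unique, and is affine in $\phi(y)$ and the linear coefficients. Since $\sum_it_i=1$, these coefficients may be replaced by the bounded quantities $\|y_i-y\|-\|y_1-y\|$. Thus Eq. (2) holds.

**Step 2: average the optimality condition.** Optimality gives $\langle F_{t(y)}-\delta_y,F_v\rangle_E=0$ for all $v\in\mathcal N$, since $F_v=F_{\bar v}$ and $\bar v\in\mathcal N$. Both $Y$ and $t(Y)$ are integrable, so averaging gives $\langle F_\pi-F^*,F_v\rangle_E=0$. Taking $v=u-\pi$ yields

$$\mathcal E(u)=\|F_u-F_\pi\|_E^2+\|F_\pi-F^*\|_E^2\qquad\text{for all }u\in\Delta_\mu. \tag{20}$$

**Step 3: compare with the best forecast.** If $w=0$, then $p^*=\pi$, and Eq. (20) gives $\mathcal E(p^*)=\mathcal E_{\min}$. Otherwise, let $u^\circ$ attain $\mathcal E_{\min}$. We may take it to be constant within groups of identical labels, as $\pi$ is. From $J(p^*)\ge J(u^\circ)$ and $0\le H\le\log S$,

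$$\|F_{p^*}-F_\pi\|_E^2\le\|p^*-\pi\|_G^2\le\|u^\circ-\pi\|_G^2+2w\log S=\|F_{u^\circ}-F_\pi\|_E^2+2w\log S.$$

Equation (20) now gives $\mathcal E(p^*)\le\mathcal E_{\min}+2w\log S$.

**Step 4: add the learning error.** For $u^\pm\in\Delta$, dropping two nonpositive terms gives

$$\|F_{u^+}-F_{u^-}\|_E^2\le\sum_{i,j}u_i^+u_j^-\|y_i-y_j\|\le D_y.$$

By Eq. (19), $\|F_p-F_{p^*}\|_E^2\le D_y\,\varepsilon(\ell)/2$. The triangle inequality proves Eq. (12).

**Step 5: compare with $\epsilon_S$.** For scalar targets, put $\bar q=\mathbb Eq(Y)$. Drawing a row from $q(Y)$ couples $F_{\bar q}$ with $F^*$, so their Wasserstein distance satisfies $W_1(F_{\bar q},F^*)\le\epsilon_S$. In particular, their means differ by at most $\epsilon_S$.

Since $\mu\in\mathcal H$, mixing $\bar q$ with a point mass on the largest or smallest label gives some $u\in\Delta_\mu$. The distribution functions of $F_u$ and $F_{\bar q}$ are ordered, so their $W_1$ distance equals the difference of their means. Hence $W_1(F_u,F^*)\le2\epsilon_S$.

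Put $h(z)=F_u(z)-F^*(z)$. The means agree, so $\int h_+=\int h_-=W_1(F_u,F^*)/2\le\epsilon_S$. Each increment of $h$ is a difference of two probabilities, and $h\to0$ at infinity. Thus $\sup h_++\sup h_-\le1$, and

$$\mathcal E_{\min}\le\int h^2\le(\sup h_++\sup h_-)\,\epsilon_S\le\epsilon_S. \qquad∎$$

### A.5 RIGIDITY OF UNPENALIZED TEACHERS

*Proof of Theorem 4.5.* For a finitely supported law, the risk is $\mathrm{lse}(\ell)-\pi^\top\ell$ with $\pi=\mathbb Et(Y)$. If $\pi_i<0$, sending $\ell_i\to-\infty$ shows that it is unbounded below. If $\pi\in\Delta$, then $p\to\pi$ along every minimizing sequence. Mean-consistency is therefore equivalent to

$$\mathbb Et(Y)\in\Delta\quad\text{and}\quad\sum_i\mathbb Et_i(Y)\,y_i=\mathbb EY\qquad\text{whenever }\mathbb EY\in\mathcal H. \tag{21}$$

Barycentric coordinates on a simplex are affine, so they satisfy Eq. (21). We prove the converse.

**Step 1: the teacher reproduces every target.** Point masses give $\sum_it_i(z)y_i=z$ for $z\in\mathcal H$. Fix an interior point $z$ of $\mathcal H$ and any $y\in\mathbb R^m$. For small $s>0$, the law $(1-s)\delta_z+s\delta_y$ has mean in $\mathcal H$. Equation (21) then gives $\sum_it_i(y)y_i=y$.

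**Step 2: its convex envelopes are affine.** Define

$$\beta_i(y)=\inf\{\mathbb Et_i(Y):\ Y\text{ finitely supported},\ \mathbb EY=y\}.$$

Mixing laws shows that $\beta_i$ is convex. We have $\beta_i\le t_i$ everywhere, and $\beta_i\ge0$ on $\mathcal H$. It is finite everywhere, since $\beta_i(y)=-\infty$ would force $\beta_i((1-s)z+sy)=-\infty$ at a point of $\mathcal H$.

The convex function $\sum_i\beta_i$ is at most one on all of $\mathbb R^m$, so it equals a constant $c$. Each $\beta_i=c-\sum_{j\ne i}\beta_j$ is then also concave, and hence affine.

**Step 3: the teacher equals its envelopes.** The nonnegative functions $t_i-\beta_i$ sum to $1-c$, so they are bounded. By Step 1, the affine map $y\mapsto\sum_i\beta_i(y)y_i-y$ is bounded. It is therefore a constant vector $z_0$.

Let $y_k$ be a vertex of $\mathcal H$. The probability vector $t(y_k)$ has barycenter $y_k$, so it is the unit vector $e_k$. From $0\le\beta_i(y_k)\le t_i(y_k)$ we get $\beta_i(y_k)=0$ for $i\ne k$, and so $\beta_k(y_k)=c$. Thus $(c-1)y_k=z_0$ at every vertex. There are at least two vertices, so $c=1$ and $t=\beta$ is affine.

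This affine map sends the vertices to distinct unit vectors, which are affinely independent. The vertices are therefore affinely independent. Hence $\mathcal H$ is a simplex, and $t$ is its barycentric coordinate map. ∎

### A.6 THE MINIMAX BIAS OF PROBABILITY TEACHERS

We use two standard Gaussian bounds. The expected maximum of $S$ centered normal variables with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log S}$. Also, $\Pr(\|Z\|>\sqrt m+s)\le e^{-s^2/2}$ for $s\ge0$.

*Proof of Theorem 4.6.*

**Step 1: bound the response of a hull-valued map.** Fix a context and a teacher. Put $T(y)=\sum_iq_i(y;\mathcal C)Y_i\in\mathcal H$ and $g(z)=\mathbb E_ZT(z+Z)$. Since $T$ is bounded, $g$ is smooth. Differentiating the Gaussian density, as in Stein (1981), gives

$$\operatorname{div}g(z)=\mathbb E_Z[Z^\top T(z+Z)]\le W,\qquad W:=\mathbb E_Z\max_iZ^\top Y_i.$$

Let $U$ be uniform on the sphere of radius $r$. The volume of the enclosed ball is $r/m$ times its surface area. The divergence theorem therefore gives $\mathbb E[U^\top g(U)]\le r^2W/m$, and so

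$$\mathbb E[U^\top(U-g(U))]\ge r^2(1-W/m). \tag{22}$$

**Step 2: randomize the task.** Split $[0,1]$ into $K>S$ equal cells, and let $f$ equal an independent copy of $U$ on each cell. Let $Q$ be the event that the query's cell contains no support covariate. Then $\Pr(Q)\ge1-S/K$.

Given any context in $Q$, the vector $f(X)$ is uniform on the sphere. The prediction of the cross-entropy optimum is $g(f(X))$. The noise variables are independent of $f$ and $Q$, so

$$\mathbb E[W\mid Q]\le\mathbb E\Big[\max_iZ^\top f(X_i)\ \Big|\ Q\Big]+\mathbb E\max_iZ^\top Z_i\le(r+\sqrt m)\sqrt{2\log S}.$$

For the second maximum, we conditioned on $Z$ and used $\mathbb E\|Z\|\le\sqrt m$. Equation (22) and the Cauchy–Schwarz inequality give

$$\mathbb E\big[\|g(f(X))-f(X)\|^2\mid Q\big]\ge r^2\Big(1-\frac{(r+\sqrt m)\sqrt{2\log S}}m\Big)_+^2.$$

The supremum over $f$ is at least $1-S/K$ times this quantity. Letting $K\to\infty$ proves Eq. (14), and with it the lower bound in Eq. (15).

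**Step 3: construct a matching teacher.** Fix $0<c<\min\{1,\sqrt{2\varrho}\}$ and $c<c'<\sqrt{2\varrho}$. Let $q(y;\mathcal C)$ be the minimum-norm probability vector with barycenter $\Pi_{\mathcal H}(cy)$. By Minkowski's and Jensen's inequalities, its root mean squared bias is at most

$$(1-c)r+\big(\mathbb E_f\,\mathrm{dist}(cY,\mathcal H)^2\big)^{1/2}. \tag{23}$$

We show that the second term tends to zero uniformly in $f$.

Gaussian concentration gives $\Pr_f(\|cY\|>c'\sqrt m)\le e^{-c_1m}$ for some $c_1>0$ and all large $m$. For $\|z\|\le c'\sqrt m$, the quantity in Lemma A.1 satisfies

$$\alpha(z)\ge\Phi(-c'\sqrt m-r)=e^{-c'^2m/2+o(m)}.$$

Since $c'^2/2<\varrho$, the product $\alpha(z)(S-m)$ grows exponentially in $m$, while $m\log S=O(m^2)$. For large $m$, Lemma A.1 therefore gives

$$\Pr_f(z\notin\mathcal H)\le\exp\big(m\log S-\alpha(z)(S-m)\big)\le e^{-m}.$$

For fixed $f$, the target $Y$ is independent of the support. Hence $\Pr_f(cY\notin\mathcal H)\le e^{-c_1m}+e^{-m}$.

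Finally, $\mathrm{dist}(cY,\mathcal H)\le\|cY-Y_1\|\,\mathbf 1[cY\notin\mathcal H]$ and $\mathbb E_f\|cY-Y_1\|^4=O(m^2)$. By Cauchy–Schwarz, the second term of Eq. (23) tends to zero uniformly in $f$. Thus $\limsup b(m,S)\le(1-c)^2r^2$. Letting $c\uparrow\min\{1,\sqrt{2\varrho}\}$ completes the proof. ∎

**Proposition A.2 (The same bias on linear tasks).** *Fix $0<r\le1$. For a unit vector $v$, draw the rows and the query independently from $X\sim N(0,1)$ and $Y=rXv+(I-r^2vv^\top)^{1/2}Z$, with $Z\sim N(0,I_m)$ independent of $X$. Suppose a probability teacher depends only on the target and the support labels. Then, for some $v$, the prediction $\widehat y$ of its cross-entropy optimum satisfies*

$$\mathbb E\|\widehat y-rXv\|^2\ge r^2\Big(1-\sqrt{2(\log S)/m}\Big)_+^2.$$

*Proof.* For every $v$, the labels $Y,Y_1,\dots,Y_S$ are independent standard Gaussian vectors, and $\mathbb E[X\mid Y]=rv^\top Y$. Let $T\in\mathcal H$ be the teacher's barycenter, so that $\widehat y=\mathbb E[T\mid\mathcal C]$. Then

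$$\mathbb E[Xv^\top\widehat y]=\mathbb E[Xv^\top T]=r\,v^\top\mathbb E[YT^\top]\,v.$$

The matrix $\mathbb E[YT^\top]$ does not depend on $v$. Its trace is at most $\mathbb E\max_iY^\top Y_i\le\sqrt{2m\log S}$. For some coordinate vector $v$, therefore,

$$\mathbb E[Xv^\top(rXv-\widehat y)]\ge r\big(1-\sqrt{2(\log S)/m}\big).$$

Cauchy–Schwarz and $\mathbb EX^2=1$ finish the proof. ∎

## B SCOPE AND LIMITATIONS

Our guarantees concern population risk, measured against unrestricted logits. We report no experiments, and we do not prove that a finite network reaches a given excess risk. In particular, a small $\eta$ tightens Equation 12 but can require large logits.

The loss in Equation 5 is unbounded below on an individual target outside $\mathcal H$. The version in Equation 9 is bounded below on every finite sample, and is the natural one for empirical training. Theorem 4.4 compares with forecasts that have the correct moments, and a forecast with a biased mean can have a lower energy score. Theorems 4.5 and 4.6 concern teachers that do not depend on the student. A class absent from the support lies outside the affine hull of the labels, so neither readout can recover its probability.
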